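# Solvable Integration Problems on Hardy Cones at and below $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunsch, Novak and Rudolf proved that integration with prescribed error $\varepsilon$ and confidence $1-\delta$ is solvable on the cone of functions whose central $L_q$-norm is at most $K$ times their central $L_p$-norm, where $1\le p<q$ and $K>1$. We study the range $0<p<q\le1$. Here the full cones are unsolvable. Their intersections with the Hardy space $H^1$, whose complex-valued members are sampled on the unit circle, are solvable by i.i.d. sampling.

For $q=1$, $\delta\le1/4$ and central norm at most $\tau$, the complexity on these Hardy cones is
$$\exp\Big(\big(\tfrac\pi2(1-\tfrac1K)+o(1)\big)\tfrac\tau\varepsilon\Big)\log\delta^{-1}\qquad(\tau/\varepsilon\to\infty).$$
For $q<1$ every input has finite expected cost, but for small $\varepsilon/\tau$ the complexity is infinite. The lower bounds cover adaptive randomized algorithms. On the unit ball of $H^1$ the optimal mean error with $n$ values is asymptotic to $\pi/(2\log n)$, while linear rules have error at least $1/2$. Finally, we characterize the closed subspaces of $L_1$ containing the constants on which all cones with $q=1$ are solvable.

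## 1 Introduction

The quantity to be approximated is
$$\operatorname{INT}(f)=\int_{\mathbb T}f\,d\lambda ,$$
where $\lambda$ is the uniform distribution on the unit circle $\mathbb T$ and $f:\mathbb T\to\mathbb C$ is integrable. Algorithms are randomized and may evaluate $f$ at points of $\mathbb T$ only. Classes of integrands contain all measurable representatives of their members.

We use the terminology of Kunsch, Novak and Rudolf [13]. An algorithm $A$ is *$(\varepsilon,\delta)$-approximating* on $\mathcal F$ if, for every $f\in\mathcal F$, it stops almost surely and
$$\mathbb P\{|A(f)-\operatorname{INT}(f)|\le\varepsilon\}\ge1-\delta .$$
Integration is *solvable* on $\mathcal F$ if such algorithms exist for all $\varepsilon,\delta>0$. Let $\bar n(A,f)$ be the expected number of evaluations. The *complexity* $\bar n^{\rm wor}(\varepsilon,\delta,\mathcal F)$ is the infimum of $\sup_{f\in\mathcal F}\bar n(A,f)$ over all $(\varepsilon,\delta)$-approximating $A$.

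With $\|f\|_p=(\operatorname{INT}|f|^p)^{1/p}$, $0<p<q$ and $K>1$, put
$$\begin{aligned}
\mathcal F_{p,q,K}&=\{f\in L_1\cap L_q:\ \|f-\operatorname{INT}f\|_q\le K\|f-\operatorname{INT}f\|_p\},\\
\tau\mathcal B_q&=\{f\in L_1:\ \|f-\operatorname{INT}f\|_q\le\tau\}.
\end{aligned}$$
For real integrands and $1\le p<q$, it is shown in [13] that $\mathcal F_{p,q,K}$ is solvable. For small $\varepsilon/\tau$ and $\delta$, the complexity on $\mathcal F_{p,q,K}\cap\tau\mathcal B_q$ has the order $(\tau/\varepsilon)^{\max\{2,\,q/(q-1)\}}\log\delta^{-1}$.

That theory has two features. It needs a moment of order greater than one, and a varying sample size is needed only because the norm of the input is unknown. We ask how far solvability extends beyond these two features.

Without further structure it stops at $q=1$, by a simple argument (Proposition 3.1). The situation changes on the Hardy space $H^1$ of integrable functions whose Fourier coefficients of negative index vanish. Its unit ball is not uniformly integrable, so a sample can miss almost all of the mass of $|f|$. Nevertheless the observed values carry information about the unobserved peaks. We consider the *Hardy cones*
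$$\mathcal H_{p,q,K}=\mathcal F_{p,q,K}\cap H^1,\qquad 0<p<q\le1,\quad K>1,$$
and prove the following.

- Every Hardy cone is solvable by an algorithm that sees only i.i.d. function values, with finite expected cost for each input (Theorem 2.7).
- For $q=1$ we determine the exponential rate of the complexity. As $\tau/\varepsilon\to\infty$, uniformly in $0<\delta\le1/4$,
$$\bar n^{\rm wor}(\varepsilon,\delta,\mathcal H_{p,1,K}\cap\tau\mathcal B_1)=\exp\Big(\Big(\frac\pi2\Big(1-\frac1K\Big)+o(1)\Big)\frac\tau\varepsilon\Big)\log\delta^{-1}.\tag{1}$$
Our algorithm attains this without knowing $\tau$ (Theorems 2.7 and 3.5).
- For $q<1$, $\delta\le1/4$ and small $\varepsilon/\tau$, the complexity on $\mathcal H_{p,q,K}\cap\tau\mathcal B_q$ is infinite (Theorem 3.5). So knowing a bound on the norm does not remove the need for adaptive stopping. The same happens on a closed, convex, symmetric set that is bounded in every $L_q$ with $q<1$ (Theorem 3.6).
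- On the unit ball of $H^1$ the minimal mean error with $n$ values is asymptotic to $\pi/(2\log n)$. Every linear randomized rule has worst case mean error at least $1/2$ (Theorem 3.7).

Theorem 3.8 shows that the threshold between the second and third results is not special to $H^1$. On the unit ball of a Banach space embedded in $L_1$, solvability implies solvability with a fixed sample size. Both are equivalent to continuity of the integral on that ball under convergence in measure. For closed subspaces containing the constants, this condition also decides whether all cones with $q=1$ are solvable.

### Historical remarks

Guaranteed Monte Carlo integration on cones begins with the kurtosis condition of Hickernell, Jiang, Liu and Owen [10]. Optimal mean estimation under a known moment of order greater than one is treated by Devroye et al. [6], and the basic impossibility theorem is due to Bahadur and Savage [2]. Krieg and Kritzer [12] extend the approach of [13] to general linear problems. They derive solvability on a cone from solvability at bounded cost on the associated ball. For Hardy cones with $q<1$ that premise fails. Heinrich [9] found polynomial gaps between adaptive and non-adaptive randomized methods for computing a mean. In Theorem 3.7 the error of linear methods does not tend to zero at all.

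The cancellation that we use is classical. Boundary values of analytic functions can often be integrated by symmetric truncation, see Aleksandrov [1]. Davis [5] characterized the distributions of real parts of $H^1$-functions by an integrability condition on their truncated means, and the order $1/\log n$ in our upper bound is closely related to his condition. Fu, Li and Zhang [7] study boundary distributions through logarithmic potentials. The constant $2/\pi$ in Lemma 3.3 is the one in Zygmund's inequality, see Pichorides [14]. Logarithmic transforms of observations are familiar in statistics from Catoni [4]. We know of no earlier complexity bounds for the problems considered here.

### Outlook

Formula (1) leaves a subexponential factor undetermined. We also do not know the analogous constant when only real parts of function values can be observed.

## 2 An algorithm based on Jensen's inequality and its analysis

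Throughout this section $0<p<q\le1$ and $K>1$. For an input $f$ we write
$$\mu=\operatorname{INT}(f),\qquad s=\|f-\mu\|_q .$$
A *sample* is an independent copy of $f(U)$, where $U$ has law $\lambda$.

### 2.1 The structure of the algorithm

The only property of $H^1$ needed here is Jensen's inequality [8, Chapter II],
$$\log|\operatorname{INT}(g)|\le\operatorname{INT}(\log|g|)\qquad(g\in H^1).\tag{2}$$
Applied to $1+e^{-i\theta}g/r$ with large $r$, it bounds $\operatorname{INT}(g)$ in the direction $e^{i\theta}$ by the mean of a function of logarithmic growth. Several directions give a polygon containing the integral. We will show that this polygon has a short perimeter.

For an integer $k\ge3$ put
$$\zeta=e^{2\pi i/k},\qquad\sigma=2k\sin(\pi/k),\qquad R=k^2e^k,\qquad m=\lceil400\,q^{-2}k^4R^{2-q}\rceil ,$$
and, for $j=1,\dots,k$ and $y\in\mathbb C$,
$$\psi_j(y)=\frac1\sigma\int_{k^2}^{R}\int_{(2j-1)\pi/k}^{(2j+1)\pi/k}\log\Big|1+\frac{e^{-i\theta}y}{r}\Big|\,d\theta\,dr .$$
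The smallest disc containing a non-empty compact set $P\subset\mathbb C$ has centre $\operatorname{cen}P$ and radius $\operatorname{rad}P$.

**Algorithm 2.1.** *Parameters:* $q$, $\varepsilon$, $\delta$, and $\beta\in(0,1/2)$.

For $k=3,4,\dots$ carry out the following round with fresh samples. Let $\ell$ be the least odd integer with $\ell\ge8\beta^{-2}(4k+\log\delta^{-1})$.

1. Draw $Y_1,\dots,Y_{2\ell}$. Let $c$ be the median of $Y_1,\dots,Y_\ell$, taken separately for real and imaginary parts. Let $D$ be the $\lceil\beta\ell/2\rceil$-th largest of $|Y_{\ell+1}-c|,\dots,|Y_{2\ell}-c|$, and put $t=9^{1/q}D/\beta$. If $t=0$, return $c$.
2. Draw $\ell$ blocks of $m$ samples. Let $\widehat h_j$ be the median of the block averages of $\psi_j((Y-c)/t)$, and put
$$P=\{z\in\mathbb C:\ \operatorname{Re}(\zeta^{-j}z)\le\widehat h_j+2k^{-2}\ \text{ for }j=1,\dots,k\}.$$
3. If $P\ne\emptyset$ and $t\operatorname{rad}P\le\varepsilon$, return $c+t\operatorname{cen}P$. Otherwise start the next round.

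We use Hoeffding's inequality repeatedly. In particular, if $\ell$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-\ell/8}$.

### 2.2 Estimating location and scale

**Lemma 2.2.** *There is $\beta\in(0,1/2)$, depending only on $p,q,K$, such that every $f\in\mathcal H_{p,q,K}$ with $s>0$ satisfies*
$$\lambda\{|f-w|>\beta s\}\ge\beta\qquad\text{for all }w\in\mathbb C.\tag{3}$$

*Proof.* Normalize to $\mu=0$ and $s=1$. Put $b=(2K^p)^{-1/p}$ and $b'=(2K^p)^{-q/(q-p)}<1/2$. Hölder's inequality gives
$$K^{-p}\le\operatorname{INT}|f|^p\le b^p+\lambda\{|f|>b\}^{1-p/q},$$
so $\lambda\{|f|>b\}\ge b'$.

Suppose that $\beta\le\min\{b',b/2\}$ and that (3) fails for $w$. The set $E=\{|f-w|\le\beta\}$ then has measure greater than $1-b'>1/2$. It meets $\{|f|>b\}$, hence $|w|\ge b/2$. Apply (2) to $1-f/w$. On $E$ we use $|1-f/w|\le2\beta/b\le1$, and off $E$ we use $\log x\le x$. This yields
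$$0\le\operatorname{INT}\big(\log|1-f/w|^q\big)\le\frac q2\log\frac{2\beta}b+1+(2/b)^q ,$$
which is false for sufficiently small $\beta$. ∎

**Lemma 2.3.** *Let $f\in L_1$ satisfy (3) or $s=0$. For any odd $\ell$, with probability at least $1-3e^{-\beta^2\ell/8}$, Step 1 gives*
$$|c-\mu|\le8^{1/q}s,\qquad\|f-c\|_q\le9^{1/q}s\le t\le C_0s,\tag{4}$$
*where $C_0=\beta^{-1}(324/\beta)^{1/q}$.*

*Proof.* The case $s=0$ is trivial. Otherwise $\mathbb P\{|Y-\mu|>4^{1/q}s\}\le1/4$ by Markov's inequality. Except with probability $e^{-\ell/8}$ we therefore have $|c-\mu|\le\sqrt2\,4^{1/q}s\le8^{1/q}s$, and then $\|f-c\|_q^q\le9s^q$.

Condition on such a $c$. A new sample satisfies $|Y-c|>\beta s$ with probability at least $\beta$. It satisfies $|Y-c|>(36/\beta)^{1/q}s$ with probability at most $\beta/4$. Hoeffding's inequality gives $\beta s\le D\le(36/\beta)^{1/q}s$, except with probability $2e^{-\beta^2\ell/8}$. ∎

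### 2.3 A confidence polygon

**Lemma 2.4.** *For $k\ge3$ and $y\in\mathbb C$ the following hold.*

*(a) $\psi_j(y)^2\le100\,q^{-2}R^{2-q}|y|^q$.*

*(b) $\sum_{j=1}^k\psi_j(y)\le(2\pi/\sigma)(|y|-k^2)_+$.*

*(c) If $g\in H^1$ and $|\operatorname{INT}g|\le1$, then $\operatorname{Re}(\zeta^{-j}\operatorname{INT}g)\le\operatorname{INT}(\psi_j\circ g)+k^{-2}$.*

*Proof.* Note that $3\sqrt3\le\sigma\le2\pi$, and recall that
$$\int_0^{2\pi}\log|1+e^{-i\theta}y/r|\,d\theta=2\pi\log^+(|y|/r)\ge0 .\tag{5}$$
The integral of the absolute value of this integrand is thus at most twice that of its positive part. So it is at most
$$4\pi\log(1+|y|/r)\le(8\pi/q)(|y|/r)^{q/2}.$$
Integration over $0<r<R$ gives $|\psi_j(y)|\le\frac{16\pi}{\sigma q}R^{1-q/2}|y|^{q/2}$. This proves (a) and justifies the use of Fubini's theorem below.

Part (b) follows from (5) and $\int_{r_0}^\infty\log^+(|y|/r)\,dr\le(|y|-r_0)_+$.

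For (c), put $y=\operatorname{INT}g$. Applying (2) to $1+e^{-i\theta}g/r$ and integrating gives $\psi_j(y)\le\operatorname{INT}(\psi_j\circ g)$. For $|w|\le1/2$ we have $\big|\log|1+w|-\operatorname{Re}w\big|\le|w|^2$. The linear term contributes exactly $\operatorname{Re}(\zeta^{-j}y)$ to $\psi_j(y)$, because
$$\int_{k^2}^R\frac{dr}r=k,\qquad\int_{(2j-1)\pi/k}^{(2j+1)\pi/k}e^{-i\theta}\,d\theta=2\sin(\pi/k)\,\zeta^{-j}.$$
The remainder has modulus at most $2\pi/(\sigma k^3)\le k^{-2}$. ∎

The next lemma combines two elementary facts of plane geometry.

**Lemma 2.5.** *If $P=\{z:\operatorname{Re}(\zeta^{-j}z)\le b_j,\ j=1,\dots,k\}$ is non-empty, then*
$$\operatorname{rad}P\le\frac12\tan(\pi/k)\sum_{j=1}^kb_j .$$

*Proof.* By increasing all $b_j$ slightly and passing to the limit, we may assume that $P$ has interior points. Let $h_j=\max_{z\in P}\operatorname{Re}(\zeta^{-j}z)\le b_j$, with indices modulo $k$. The side with outer normal $\zeta^j$, possibly a single point, has length
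$$\frac{h_{j-1}+h_{j+1}-2h_j\cos(2\pi/k)}{\sin(2\pi/k)} .$$
Hence the perimeter is $\Lambda=2\tan(\pi/k)\sum_jh_j$.

Choose boundary points $z_1,z_2$ that split the boundary into two arcs of equal length. Every boundary point $z$ satisfies $|z-z_1|+|z-z_2|\le\Lambda/2$. So $P$ lies within distance $\Lambda/4$ of $(z_1+z_2)/2$. ∎

**Proposition 2.6.** *Fix $c$ and $t>0$ such that $g=(f-c)/t\in H^1$ satisfies $\|g\|_q\le1$ and $|\operatorname{INT}g|\le1$. For any odd $\ell$, with probability at least $1-ke^{-\ell/8}$, the polygon of Step 2 contains $\operatorname{INT}g$ and*
$$\operatorname{rad}P\le\frac{\pi}{2k\cos(\pi/k)}\Big(\operatorname{INT}(|g|-k^2)_++\frac3k\Big).\tag{6}$$

*Proof.* By Lemma 2.4(a) and Chebyshev's inequality, a block average misses $\operatorname{INT}(\psi_j\circ g)$ by more than $k^{-2}$ with probability at most $1/4$. With the stated probability, therefore,
$$|\widehat h_j-\operatorname{INT}(\psi_j\circ g)|\le k^{-2}\qquad\text{for all }j.$$
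On this event Lemma 2.4(c) gives $\operatorname{INT}g\in P$. Lemma 2.4(b) and $2\pi/\sigma\ge1$ give
$$\sum_j(\widehat h_j+2k^{-2})\le\frac{2\pi}\sigma\Big(\operatorname{INT}(|g|-k^2)_++\frac3k\Big).$$
Now apply Lemma 2.5. ∎

### 2.4 Bounds on the cost

**Theorem 2.7 (Solvability of Hardy cones).** *Let $0<p<q\le1$, $K>1$, $\varepsilon>0$ and $0<\delta\le1/2$. With $\beta$ from Lemma 2.2, Algorithm 2.1 is $(\varepsilon,\delta)$-approximating on $\mathcal H_{p,q,K}$. For $f\in\mathcal H_{p,q,K}$ and $\varrho=\|f-\operatorname{INT}f\|_1$, its expected cost satisfies the following bounds.*

*(a) If $q=1$, then for every $\eta>0$,*
$$\bar n(A,f)\le C_{p,K,\eta}\exp\Big(\Big(\frac\pi2\Big(1-\frac1K\Big)+\eta\Big)\frac\varrho\varepsilon\Big)\log\delta^{-1}.$$

*(b) If $q<1$, then $\bar n(A,f)\le C_{p,q,K}\exp(\pi\varrho/\varepsilon)\log\delta^{-1}$.*

*Proof.* If $s=0$, the first round returns $\mu$ almost surely. Let $s>0$, and imagine the samples of all rounds drawn in advance. Call round $k$ *good* if (4) and the conclusions of Proposition 2.6 hold. Since (4) implies the hypotheses of that proposition, round $k$ fails to be good with probability at most
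$$(3+k)e^{-\beta^2\ell/8}\le\delta e^{-3k}.$$
An output produced in a good round has error at most $\varepsilon$. Hence the probability of a wrong output is at most $\delta$.

In a good round $|c-\mu|\le t$ and $t\ge s$, so $|f-c|-k^2t\le|f-\mu|-ks$. Thus (6) gives
$$t\operatorname{rad}P\le\frac{\pi}{2k\cos(\pi/k)}\Big(\operatorname{INT}(|f-\mu|-ks)_++\frac{3C_0s}k\Big).\tag{7}$$
Both $s$ and the integral in (7) are at most $\varrho$.

For $q=1$ the cone condition gives more. Here $s=\varrho$, and $W=|f-\mu|/s$ has integral $1$. We have
$$\operatorname{INT}\big(\min\{W,k\}^p\big)\ge K^{-p}-\operatorname{INT}(W^p\mathbf 1_{W>k})\ge K^{-p}-k^{p-1}.$$
Since $\|\cdot\|_p\le\|\cdot\|_1$, it follows that
$$\operatorname{INT}(W-k)_+=1-\operatorname{INT}\min\{W,k\}\le1-(K^{-p}-k^{p-1})_+^{1/p}.$$
The right side tends to $1-1/K$.

Put $\kappa=\frac\pi2(1-1/K)$ if $q=1$ and $\kappa=\pi/2$ otherwise. Given $\eta'>0$, there is $k_0\ge3$, independent of $f,\varepsilon,\delta$, such that the right side of (7) is at most $(\kappa+\eta')\varrho/k$ for $k\ge k_0$. The stopping condition therefore holds in every good round with
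$$k\ge k^*:=\max\{k_0,\lceil(\kappa+\eta')\varrho/\varepsilon\rceil\}.$$
Round $k$ uses at most $\ell(m+2)\le Ck^9e^{(2-q)k}\log\delta^{-1}$ samples. A round $k>k^*$ is reached with probability at most $e^{-3(k-1)}$. Summation gives
$$\bar n(A,f)\le C'(k^*)^9e^{(2-q)k^*}\log\delta^{-1}.$$
In particular the algorithm stops almost surely. Taking $\eta'$ small proves (a). It also proves (b), since $(2-q)\pi/2<\pi$. ∎

## 3 Lower bounds

### 3.1 Admissible algorithms and an unsolvability result

We admit the general randomized algorithms of [13, Definition 3.1], with complex data. Each node, the decision to stop, and the output are measurable functions of a random element $\omega$ and of the values observed so far.

On $\mathbb T$ we may assume that the nodes form an infinite sequence of distinct points, of which the algorithm uses an initial part. Indeed, a repeated evaluation can be answered from memory and replaced by an ignored evaluation at a new point.

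As usual since Bakhvalov [3], we use random inputs. We need two standard facts.

**(G)** Let $\xi$ be a finite or infinite sequence of independent standard normal variables. Suppose that we successively observe $\langle\xi,v_i\rangle$, where $v_i\in\ell_2$ depends measurably on the earlier observations. Then the conditional law of $\xi$ after $n$ observations is the same as if the realized $v_1,\dots,v_n$ had been fixed in advance. This follows by induction on $n$; see [16, Chapter 6].

**(W)** Let a possibly randomized sequential test between i.i.d. laws $\nu_+$ and $\nu_-$ stop almost surely under both, at time $T$. If both error probabilities are at most $\delta\le1/4$, then Wald's inequality ([17], [15, Chapter II]) gives
$$\mathbb E_+T\cdot\operatorname{KL}(\nu_+\|\nu_-)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\delta^{-1}.$$
Here $\operatorname{KL}$ is the Kullback–Leibler divergence.

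The first result adapts the argument of [13, Theorem 3.4].

**Proposition 3.1 (Unsolvability of the full cones).** *Let $0<p<q\le1$, $K>1$, $\varepsilon>0$ and $\delta<1/2$. No algorithm is $(\varepsilon,\delta)$-approximating on the real-valued members of $\mathcal F_{p,q,K}$.*

*Proof.* Fix $M$ with $M+6\varepsilon<K(M-3\varepsilon)$. Let $f_0$ equal $M$ on one half of $\mathbb T$ and $-M$ on the other. Split $\mathbb T$ into $N$ equal arcs $J$ and put $f_J=f_0+3\varepsilon N\mathbf 1_J$. Then $\operatorname{INT}f_J=3\varepsilon$ and
$$\|f_J-3\varepsilon\|_q\le M+6\varepsilon,\qquad\|f_J-3\varepsilon\|_p\ge(M-3\varepsilon)(1-1/N)^{1/p}.$$
For large $N$, the cone thus contains $f_0$ and all $f_J$.

Given an $(\varepsilon,\delta)$-approximating algorithm, choose $n$ such that on $f_0$, with probability above $1/2$, it stops within $n$ evaluations with an output of modulus at most $\varepsilon$. Some arc $J$ contains one of the first $n$ nodes with probability at most $n/N$. On $f_J$ the failure probability is at least $1/2-n/N$, which exceeds $\delta$ for large $N$. ∎

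### 3.2 From general algorithms to i.i.d. sampling

The reduction in [13, Section 3.4] permutes the values of a step function, an operation that does not preserve $H^1$. We compose with a random Blaschke product instead. We also add a Gaussian polynomial, which prevents the algorithm from exploiting exact function values.

Let $a$ be uniform on the circle $|a|=1/2$. Let $\xi,\xi_1,\xi_2,\dots$ be complex normal variables with density $\pi^{-1}e^{-|y|^2}$, and let $U$ have law $\lambda$. All of these are independent of each other and of $\omega$. Put
$$B_N(z)=z\Big(\frac{z-a}{1-\bar az}\Big)^N,\qquad G_N(z)=N^{-1/2}\sum_{j=1}^N\xi_jz^j .$$
The function $B_N$ maps $\mathbb T$ to $\mathbb T$. It preserves $\lambda$, because $\operatorname{INT}(B_N^j)=0$ for $j\ge1$.

**Lemma 3.2.** *Let $\phi,\chi$ be analytic in the unit disc and continuous on its closure, with $\chi\ne0$ on $\mathbb T$. Put*
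$$g_N=\phi\circ B_N+(\chi\circ B_N)\,G_N ,$$
*and let $\nu$ be the law of $\phi(U)+\chi(U)\xi$. Then $g_N\in H^1$ and $\operatorname{INT}g_N=\phi(0)$. As $N\to\infty$:*

*(a) For $0<r\le1$, the probability that $\|(\chi\circ B_N)G_N\|_r^r\le3\|\chi\|_r^r$ tends to $1$.*

*(b) Let $y_1,\dots,y_n$ be the first $n$ values that a fixed algorithm with distinct nodes observes on $g_N$. The law of $(\omega,y_1,\dots,y_n)$ converges in total variation to $\mathbb P\otimes\nu^{\otimes n}$.*

*Proof.* The first assertions hold because $g_N$ is analytic, continuous up to the boundary, and $B_N(0)=G_N(0)=0$. On $\mathbb T$ the covariance of $G_N$ is
$$\Gamma_N(x,x')=\frac1N\sum_{j=1}^N(x\overline{x'})^j .$$

(a) Condition on $a$ and put $w=|\chi\circ B_N|^r$. The variable $\operatorname{INT}(w|G_N|^2)$ has mean $\operatorname{INT}w=\|\chi\|_r^r$ and variance
$$\iint w(x)w(x')|\Gamma_N(x,x')|^2\,d\lambda(x)\,d\lambda(x')\le\|\chi\|_\infty^{2r}/N .$$
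Since $|G_N|^r\le1+|G_N|^2$, Chebyshev's inequality proves (a).

(b) First fix distinct points $x_1,\dots,x_n\in\mathbb T$. We claim that $(B_N(x_l))_{l\le n}$ converges in law to $\lambda^{\otimes n}$. Write $a=e^{i\theta}/2$. For a nonzero vector $(m_l)\in\mathbb Z^n$,
$$\prod_lB_N(x_l)^{m_l}=e^{2iN\Theta(\theta)}\prod_lx_l^{(N+1)m_l},\qquad\Theta(\theta)=\operatorname{Im}\sum_lm_l\log\big(1-e^{i\theta}\bar x_l/2\big).$$
For $j\ge1$, the $j$-th Fourier coefficient of $\Theta$ is a nonzero multiple of $\sum_lm_l\bar x_l^{\,j}$. By the Vandermonde determinant these sums do not all vanish. So the real-analytic function $\Theta$ is not constant, and $\Theta(\theta)$ has a density. The Riemann–Lebesgue lemma gives $\mathbb Ee^{2iN\Theta}\to0$, which proves the claim.

The matrix $C_N=(\Gamma_N(x_l,x_{l'}))_{l,l'}$ is invertible for $N\ge n$, again by Vandermonde, and it tends to the identity. Let $\gamma_C$ denote the centred complex normal density with covariance $C$. Given $a$, the vector $(g_N(x_l))_l$ has the density
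$$d_{N,a}(x;y)=\gamma_{C_N}\bigg(\Big(\frac{y_l-\phi(B_N(x_l))}{\chi(B_N(x_l))}\Big)_{l\le n}\bigg)\prod_l|\chi(B_N(x_l))|^{-2}.$$
The densities $\gamma_{C_N}$ converge uniformly to $\gamma_I$, and $|\chi|$ is bounded below on $\mathbb T$. Together with the claim, this gives
$$\mathbb E_a\,d_{N,a}(x;y)\longrightarrow\prod_ld(y_l),\qquad\text{where }\ d(z)=\int_{\mathbb T}\frac{e^{-|z-\phi|^2/|\chi|^2}}{\pi|\chi|^2}\,d\lambda .\tag{8}$$
The function $d$ is the density of $\nu$. The convergence (8) holds for *every* tuple $x$ of distinct points and *every* $y\in\mathbb C^n$.

Now let the algorithm choose the nodes $x(\omega,y)$ adaptively. By (G), given $a$ and $\omega$, the conditional density of each new value is the one for fixed nodes. Multiplying these conditional densities shows that the data have the density $y\mapsto d_{N,a}(x(\omega,y);y)$. By (8), its average over $a$ converges to $\prod_ld(y_l)$ for every $(\omega,y)$. Scheffé's lemma on $\Omega\times\mathbb C^n$ finishes the proof. ∎

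We apply this to a narrow peak and its negative. Away from the peak, their values are purely imaginary and have the same distribution.

**Lemma 3.3.** *For every $L\ge2$ there are two sequences $g_N^\pm\in H^1\cap C^\infty(\mathbb T)$ as in Lemma 3.2, with $\operatorname{INT}g_N^\pm=\pm1$, whose limit laws satisfy*
$$\operatorname{KL}(\nu_+\|\nu_-)\le2L^4e^{-L}.\tag{9}$$
*For each $0<r<1$, with probability tending to $1$ as $N\to\infty$,*
$$\|g_N^\pm\|_1\le\frac2\pi L+C,\qquad\|\operatorname{Re}g_N^\pm\|_1\le1+\frac CL,\qquad\|g_N^\pm\mp1\|_r^r\le C_r .\tag{10}$$
*The constant $C$ is absolute, and $C_r$ depends only on $r$.*

*Proof.* Put $h=e^{-L}$ and parametrize $\mathbb T$ by $\theta\in[-\pi,\pi]$. Take a smooth even function $u$, supported in $|\theta|\le h$, with $0\le u\le10/h$ and $\operatorname{INT}u=1$. Let $\tilde u$ be its conjugate function. Then $\Phi=u+i\tilde u$ is smooth and extends analytically to the disc. It satisfies $\Phi(0)=1$ and $\Phi(\bar z)=\overline{\Phi(z)}$.

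The conjugate kernel is $\cot(\theta/2)$, so
$$|\Phi(e^{i\theta})|\le\frac2{|\theta|-h}\qquad\text{for }2h\le|\theta|\le\pi .$$
Also $\|\Phi\|_2^2\le2\|u\|_2^2\le20/h$. By the Cauchy–Schwarz inequality, the arc $|\theta|\le2h$ contributes at most $\sqrt{40/\pi}<4$ to $\|\Phi\|_1$. Therefore
$$\|\Phi\|_1\le\frac2\pi L+5,\qquad\|\Phi\|_r^r\le5+\frac1\pi\int_0^\pi(2/\theta)^r\,d\theta\quad(0<r<1).$$

Use Lemma 3.2 with $\phi=\pm\Phi$ and $\chi=L^{-2}(1+\Phi)$, noting that $|\chi|\ge L^{-2}(1+u)$ on $\mathbb T$. Composition with $B_N$ preserves all norms. By Lemma 3.2(a), with probability tending to $1$, the Gaussian term has $L_1$-norm at most $C/L$ and $L_r$-norm bounded independently of $L$. This proves (10).

In the definition of $\nu_-$, replace $U$ by $\bar U$ and use the rotation invariance of $\xi$. This shows that $\nu_+$ and $\nu_-$ are the laws of
$$\Phi(U)+\chi(U)\xi\qquad\text{and}\qquad-\overline{\Phi(U)}+\chi(U)\xi .$$
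Given $U$, these variables are complex normal with the same variance, and their means differ by $2u(U)$. By convexity of the divergence,
$$\operatorname{KL}(\nu_+\|\nu_-)\le\operatorname{INT}\frac{4u^2}{|\chi|^2}\le4L^4\,\frac h\pi ,$$
which gives (9). ∎

**Proposition 3.4.** *Let $L\ge2$, $v\ge0$ and $\alpha>\varepsilon$. Suppose that, for both signs, the function $z\mapsto vz+\alpha g_N^\pm(z)$ belongs to $\mathcal F$ with probability tending to $1$. Then*
$$\bar n^{\rm wor}(\varepsilon,\delta,\mathcal F)\ge\frac{e^L}{6L^4}\log\delta^{-1}\qquad\text{for }0<\delta\le1/4 .$$

*Proof.* Let $A$ be $(\varepsilon,\delta)$-approximating on $\mathcal F$, with expected cost at most $\bar n<\infty$ for all inputs in $\mathcal F$. A value of $g$ at a known node determines the value of $vz+\alpha g$ there. So we may regard $A$ as an algorithm that evaluates $g$.

Feed this algorithm with i.i.d. values of law $\nu_\pm$, and let $T$ be its stopping time. For each $n$, Lemma 3.2(b) gives
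$$\mathbb E_\pm\min\{T,n\}\le\bar n,\qquad\mathbb P_\pm\{T\le n,\ |A\mp\alpha|>\varepsilon\}\le\delta .$$
Indeed, both left sides are expectations of bounded functions of $(\omega,y_1,\dots,y_n)$, and inputs outside $\mathcal F$ contribute $o(1)$ as $N\to\infty$.

Now let $n\to\infty$. We obtain $\mathbb E_\pm T\le\bar n$, and the sign of $\operatorname{Re}A$ is a test with both error probabilities at most $\delta$. The claim follows from (W) and (9). ∎

### 3.3 Worst case complexity under a norm bound

**Theorem 3.5 (Complexity of Hardy cones).** *Let $0<p<q\le1$, $K>1$, $\tau>0$ and $0<\delta\le1/4$.*

*(a) Let $q=1$ and $\eta>0$. There is $\varepsilon_0=\varepsilon_0(p,K,\eta)>0$ such that, for $0<\varepsilon\le\varepsilon_0\tau$,*
$$\bar n^{\rm wor}(\varepsilon,\delta,\mathcal H_{p,1,K}\cap\tau\mathcal B_1)\ge\exp\Big(\Big(\frac\pi2\Big(1-\frac1K\Big)-\eta\Big)\frac\tau\varepsilon\Big)\log\delta^{-1}.$$
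*Together with Theorem 2.7(a), this gives (1).*

*(b) Let $q<1$. There is $\varepsilon_0=\varepsilon_0(p,q,K)>0$ such that, for $0<\varepsilon\le\varepsilon_0\tau$,*
$$\bar n^{\rm wor}(\varepsilon,\delta,\mathcal H_{p,q,K}\cap\tau\mathcal B_q)=\infty .$$

*Both statements remain true if the inputs are restricted to $C^\infty(\mathbb T)$.*

*Proof.* By scaling, let $\tau=1$. Fix $v\in(1/K,1)$ and consider $f=vz+\alpha g_N^\pm$, so that
$$f-\operatorname{INT}f=vz+\alpha(g_N^\pm\mp1).$$
We work on the event where (10) holds for $r=p$, and also for $r=q$ if $q<1$. Then
$$\|f-\operatorname{INT}f\|_p^p\ge v^p-\alpha^pC_p\ge K^{-p}$$
for all $\alpha$ below a threshold that does not depend on $L$. For such $\alpha$, the function $f$ belongs to the class as soon as $\|f-\operatorname{INT}f\|_q\le1$.

(a) Fix $0<\eta'<1-v$, and put $\alpha=(1+\eta')\varepsilon$ and $L=\frac\pi2(1-v-\eta')/\alpha$. For small $\varepsilon$ we have $L\ge2$ and
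$$\|f-\operatorname{INT}f\|_1\le v+\alpha\Big(\frac2\pi L+C+1\Big)=1-\eta'+\alpha(C+1)\le1 .$$
So Proposition 3.4 applies. The assertion follows on choosing $v$ close to $1/K$ and $\eta'$ small, since $\log(6L^4)=o(1/\varepsilon)$.

(b) Put $\alpha=2\varepsilon$. For small $\varepsilon$ and every $L\ge2$,
$$\|f-\operatorname{INT}f\|_q^q\le v^q+\alpha^qC_q\le1 .$$
Apply Proposition 3.4 and let $L\to\infty$. ∎

The phenomenon in (b) does not depend on the non-convexity of the cones. Consider
$$\mathcal C=\{f\in H^1:\ \|\operatorname{Re}f\|_1\le1,\ \operatorname{INT}f\in\mathbb R\}.$$
This set is convex, symmetric and closed in $L_1$. It is bounded in every $L_q$ with $q<1$, by Kolmogorov's inequality $\|\tilde u\|_q\le c_q\|u\|_1$, see [8, Chapter III]. The output $0$ has error at most $1$ on $\mathcal C$.

**Theorem 3.6 (A convex example).** *Integration is solvable on $\mathcal C$ by i.i.d. sampling, with finite expected cost for each input. However, $\bar n^{\rm wor}(\varepsilon,\delta,\mathcal C)=\infty$ for all $\varepsilon<1$ and $\delta\le1/4$.*

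*Proof.* Run Algorithm 2.1 with $q=1/2$ and $\beta=1/4$. Replace Step 1 by $c=0$ and a fixed $t\ge1$ that bounds $\|f\|_{1/2}$ on $\mathcal C$. By Proposition 2.6, except with probability $\delta e^{-3k}$, the polygon of round $k$ contains $\operatorname{INT}(f)/t$ and
$$t\operatorname{rad}P\le\pi(\|f\|_1+t)/k .$$
Correctness and finite expected cost follow as in Theorem 2.7.

For the lower bound take $v=0$ and $\varepsilon<\alpha<1$. By (10), for every sufficiently large $L$ we have $\alpha g_N^\pm\in\mathcal C$ with probability tending to $1$. Let $L\to\infty$ in Proposition 3.4. ∎

We next turn to the classical error criterion. For an algorithm $A$ put
$$e(A)=\sup\{\mathbb E|A(f)-\operatorname{INT}f|:\ f\in H^1,\ \|f\|_1\le1\},$$
and let $e_n$ be the infimum of $e(A)$ over algorithms that use at most $n$ values. A *linear rule* is a finite sum $A(f)=\sum_lw_lf(x_l)$ whose length, complex weights and nodes are random but do not depend on $f$.

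**Theorem 3.7 (The unit ball of $H^1$).** *We have $\lim_{n\to\infty}e_n\log n=\pi/2$. Every linear rule satisfies $e(A)\ge1/2$.*

*Proof.* For the upper bound, use Step 2 once with $q=1$, $c=0$, $t=1$ and the least odd $\ell\ge24\log k$. Return the projection of $\operatorname{cen}P$ onto the closed unit disc, or $0$ if $P$ is empty. By Proposition 2.6 the mean error is at most
$$\frac{\pi(1+3/k)}{2k\cos(\pi/k)}+\frac2{k^2}.$$
The cost is $O(k^7e^k)$, so we can take $k\sim\log n$.

For the lower bound put $L=\log n+5\log\log n$ and $\alpha=(\frac2\pi L+C)^{-1}$. By (10), the functions $\alpha g_N^\pm$ lie in the unit ball with probability tending to $1$. By (9) and Pinsker's inequality, the total variation distance $\Delta_n$ between $\nu_+^{\otimes n}$ and $\nu_-^{\otimes n}$ tends to $0$. For any output, the two bounded losses $\min\{|A\mp\alpha|,2\alpha\}$ sum to at least $2\alpha$. Lemma 3.2(b) therefore gives
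$$e_n\ge\alpha(1-\Delta_n)\sim\frac\pi{2\log n}.$$

Finally, let $A$ be a linear rule, with equal nodes merged. Let $F_N(z)=\sum_{|j|<N}(1-|j|/N)z^j$ be the Fejér kernel. The function $f_N=z^NF_N$ and all its rotations lie in $H^1$ and have norm $1$ and integral $0$. For fixed distinct nodes, the functions $y\mapsto f_N(x_ly)$ concentrate on disjoint arcs as $N\to\infty$. Hence
$$\int_{\mathbb T}\Big|\sum_lw_lf_N(x_ly)\Big|\,d\lambda(y)\longrightarrow\sum_l|w_l| .$$
Fubini's theorem and Fatou's lemma give $e(A)\ge\mathbb E\sum_l|w_l|$. The input $f=1$ gives $e(A)\ge1-\mathbb E\sum_l|w_l|$. One of these two bounds is at least $1/2$. ∎

### 3.4 Extension to general subspaces of $L_1$

In this subsection $\lambda$ may be any probability measure with separable $L_1(\lambda)$, and the scalars may be real or complex.

**Theorem 3.8 (Solvability at $q=1$).** *Let $X\subset L_1$ be a Banach space with $\|\cdot\|_1\le\|\cdot\|_X$ and closed unit ball $B_X$. The following are equivalent.*

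*(a) Integration is solvable on $B_X$.*

*(b) If $g_j\in B_X$ and $g_j\to0$ in measure, then $\operatorname{INT}g_j\to0$.*

*(c) For all $\varepsilon,\delta>0$ there is an $(\varepsilon,\delta)$-approximating algorithm on $B_X$ that uses a fixed number of i.i.d. nodes and the values at these nodes.*

*If $X$ is a closed subspace of $L_1$ that carries the $L_1$-norm and contains the constants, they are also equivalent to:*

*(d) Integration is solvable on $X\cap\mathcal F_{p,1,K}$ for all $0<p<1$ and $K>1$.*

*Proof.* **(a) implies (b).** Suppose that (b) fails. After passing to a subsequence and changing values on a null set, we have $g_j\to0$ everywhere and $|\operatorname{INT}g_j|>8\varepsilon$ for some $\varepsilon\in(0,1/8)$. With independent real standard normal variables $\xi_l$, put
$$F=\frac\varepsilon{10}\sum_{l\ge1}2^{-l}\xi_lg_l .$$
Almost surely the series converges pointwise and in $X$. By Markov's inequality $\|F\|_X\le\varepsilon$ with probability at least $0.9$. In that case $F$ and $F+g_j/2$ belong to $B_X$.

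Let $A$ be $(\varepsilon,0.1)$-approximating on $B_X$. On $F$ its output has modulus at most $2\varepsilon$ with probability at least $0.81$. On $F+g_j/2$ its output has modulus greater than $2\varepsilon$ with probability at least $0.81$. Choose $n$ such that the first event occurs within $n$ evaluations with probability at least $3/4$. For a contradiction it suffices to show that the laws of $(\omega,y_1,\dots,y_n)$ for these two inputs become close in total variation as $j\to\infty$.

The real and imaginary parts of each $F(x)$ have the form $\langle\xi,v\rangle$ with $v\in\ell_2$. Adding $g_j/2$ shifts $\xi$ by the vector $d_j\in\ell_2$ whose only nonzero entry is $5\cdot2^j/\varepsilon$, in position $j$. Let $\Pi$ be the orthogonal projection onto the span of the at most $2n$ vectors $v$ used in a run. By (G), the likelihood ratio of the data is
$$\exp\big(\langle\xi,\Pi d_j\rangle-\tfrac12\|\Pi d_j\|^2\big).$$
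Each $\langle d_j,v\rangle$ is the real or imaginary part of some $g_j(x)/2$, and so tends to $0$. Thus $\Pi d_j\to0$ within the finite-dimensional range of $\Pi$. The likelihood ratio tends to $1$ almost surely, and Scheffé's lemma applies.

**(b) implies (c).** We use an averaging argument in the spirit of Komlós [11]. Put $T_Rf=f\min\{1,R/|f|\}$, and let $(h_l)$ be dense in $L_2$. We claim that for every $\varepsilon>0$ there is $m$ such that, for $f,g\in B_X$,
$$\max_{l,R\in\{1,\dots,m\}}\big|\operatorname{INT}\big(h_l(T_Rf-T_Rg)\big)\big|\le\frac1m\quad\Longrightarrow\quad|\operatorname{INT}(f-g)|\le\varepsilon .\tag{11}$$

Suppose that pairs $f_m,g_m$ violate (11) for all $m$. Pass to a subsequence along which $\operatorname{INT}(f_m-g_m)\to I$, where $|I|\ge\varepsilon$, and along which
$$t_m(R)=\operatorname{INT}(|f_m|-R)_++\operatorname{INT}(|g_m|-R)_+$$
converges to a limit $t(R)$ for every $R\in\mathbb N$. Given $\eta>0$, choose integers $R,M,R'$ with
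$$t(R)-\inf t<\eta,\qquad M\ge8R^2/\eta^2,\qquad R'\ge\max\{R,2M/\eta\}.$$
The functions $u_m=T_Rf_m-T_Rg_m$ are bounded by $2R$ and tend weakly to $0$ in $L_2$. We can therefore select $M$ indices such that, for all selected $m\ne m'$,
$$|\langle u_m,u_{m'}\rangle|\le\eta^2/2,\qquad t_m(R)-t_m(R')<\eta,\qquad|\operatorname{INT}(f_m-g_m)-I|\le\varepsilon/2 .$$
The average of the selected $u_m$ has $L_2$-norm at most $\eta$. Moreover,
$$\|T_{R'}f_m-T_Rf_m\|_1+\|T_{R'}g_m-T_Rg_m\|_1=t_m(R)-t_m(R').$$
So the average of the $T_{R'}f_m-T_{R'}g_m$ has $L_1$-norm at most $2\eta$. Outside a set of measure at most $2M/R'\le\eta$, it equals the average $w$ of the $f_m-g_m$. We have $w/2\in B_X$ and $|\operatorname{INT}w|\ge\varepsilon/2$, while $w\to0$ in measure as $\eta\to0$. This contradicts (b) and proves (11).

The vectors $(\operatorname{INT}(h_lT_Rf))_{l,R\le m}$ with $f\in B_X$ form a bounded set. Choose finitely many members of $B_X$ whose vectors form a $1/(3m)$-net of this set in the maximum norm. The variances of $h_lT_Rf$, $l,R\le m$, are bounded independently of $f$. Hence a fixed number of i.i.d. nodes estimates the vector of the input to within $1/(3m)$, with probability at least $1-\delta$. The nearest net vector is then within $1/m$ of the true one. Return the integral of the corresponding function, which is correct to within $\varepsilon$ by (11).

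Clearly (c) implies (a). From now on let $X$ be a closed subspace containing the constants.

**(d) implies (a).** This is trivial if $X$ consists of constants. Otherwise choose $f_0\in X$ with $\operatorname{INT}f_0=0$ and $\|f_0\|_{1/2}\ge9$. For $f\in B_X$, the centred version of $f_0+f$ has $L_{1/2}$-norm at least $(3-\sqrt2)^2>1$ and $L_1$-norm at most $K:=\|f_0\|_1+2$. Thus $f_0+B_X\subset X\cap\mathcal F_{1/2,1,K}$, and we can apply an algorithm for this cone to $f_0+f$.

**(b) and (c) imply (d).** We first show that (3) holds on $X\cap\mathcal F_{p,1,K}$ for some $\beta>0$. If not, there are $f_j$ in this cone, with integral $0$ and norm $1$, and scalars $w_j$ such that $f_j-w_j\to0$ in measure. The $w_j$ are bounded, by Markov's inequality. Then (b) gives $w_j=-\operatorname{INT}(f_j-w_j)\to0$. Hence $f_j\to0$ in measure, and also in $L_p$, because the sequence is bounded in $L_1$. This contradicts $\|f_j\|_p\ge1/K$.

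Lemma 2.3 now provides $c$ and $t$ with $\|f-c\|_1\le t$, with probability at least $1-\delta/2$. Put $t'=\lceil t\rceil+1$. Apply the algorithm from (c) to $(f-c)/t'$ with parameters $(\varepsilon/t',\delta/2)$, multiply its output by $t'$, and add $c$. This procedure always stops and is $(\varepsilon,\delta)$-approximating on the cone. ∎
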